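# Exact Saddle Points and Duality for Geometric Programs Built from Operator Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider generalized geometric programs with a polyhedral cone and with data representable by matrix perspectives of operator convex functions. Such data include posynomials, traces of matrix exponentials and the quantum relative entropy. For these programs the geometric Lagrangian is extended so that a vector is optimal if and only if it belongs to a saddle point. No constraint qualification is needed. The resulting dual is an explicit conic program of polynomial size, and it attains the primal infimum whenever that infimum is finite. For arbitrary closed convex data, no closed finite-dimensional optimality test of this kind exists.

**Key words:** Saddle points, exact duality, generalized geometric programming, geometric Lagrangian, operator convex functions, quantum relative entropy, facial reduction.

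**Table of contents**

1. Introduction
2. Perspective cones: 2.1 Representable data; 2.2 Certificates
3. The unconstrained case: 3.1 Saddle points; 3.2 Duality
4. The constrained case: 4.1 Saddle points; 4.2 Duality

References

## 1. Introduction

Generalized geometric programming [2] splits an optimization problem into a cone $X$ and a list of functions $g_k$. Peterson [1] attached a geometric Lagrangian to each such problem. His main result (Theorem 4 of [1]) says that, for closed convex $g_k$, its saddle points are the pairs formed by an optimal solution and a "P vector". By his Theorem 6, P vectors exist only if there is no duality gap and the dual infimum is attained.

Both requirements can fail for simple data. For $g(x)=x\log x$ and $X=\{0\}$ the dual infimum is not attained. For $g(x)=\max\{-\sqrt{x_1x_2},-1\}$ on the nonnegative quadrant and $X=\{x\mid x_1=0\}$ the gap is $1$. Each problem has an optimal solution, but neither has a saddle point.

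We remove the need for a P vector when $X$ is polyhedral and the data are representable by matrix perspectives of operator convex functions (section 2.1). The multiplier space is enlarged by an explicit system of conic constraints. Optimality is then equivalent to the existence of a saddle point (Theorem 5). The associated dual attains every finite primal infimum, and its homogeneous version detects inconsistency (Theorem 6). Theorem 3 shows that some restriction on the data is unavoidable.

Several kinds of duality without constraint qualifications are known for general convex data. Borwein and Wolkowicz [4] and Scott [5] pass to a face or subspace that must first be found for the problem at hand. Thibault [6] uses infinite sequences of multipliers. Liu and Pataki [7] use a cone of reduction sequences, which is closed only in trivial cases.

Exact duals over explicit closed cones begin with Ramana's dual for semidefinite programs [8, 9] (see also [10]). Pólik and Terlaky [11] treated symmetric cones by means of homogeneous cones, and Hu [12] recently treated second-order cone programs within their own class. Pataki [13] extended the scheme to nice cones, leaving the tangent spaces to be represented case by case.

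These constructions do not give an explicit dual for our data. Perspective cones need not be semialgebraic or nice: the simplest one for the logarithm, the exponential cone, already has a face that is not exposed [14]. We know of no earlier exact dual over explicit closed cones for matrix exponentials or the quantum relative entropy.

Our construction uses facial reduction [4] and Ramana's doubled block matrices. The new step compares each dual vector of a perspective cone with a sum of squares of affine functions (Lemma 1b). The completion of squares used there goes back to the variational formulas of Pusz and Woronowicz [15] and Kosaki [16].

Section 2 contains the cone theory. As in [1], the unconstrained case is then presented before the constrained one. We write $K^*$ for the dual of a cone $K$, and we use two facts from [3].

* **(R1)** (Theorems 20.1 and 20.2.) Let $\Phi$ be a convex cone and $\Pi$ a polyhedral cone. If $\operatorname{ri}\Phi$ meets $\Pi$, then $(\Phi\cap\Pi)^*=\Phi^*+\Pi^*$. Otherwise some $\zeta\in\Phi^*\cap(-\Pi^*)$ does not vanish identically on $\Phi$.
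* **(R2)** (Theorem 31.1.) Let $\theta$ be finite and convex on an open convex set $O$, and let $\mathcal L$ be a subspace that meets $O$. If $\theta\ge0$ on $O\cap\mathcal L$, then on $O$ the function $\theta$ dominates some linear function that vanishes on $\mathcal L$.

## 2. Perspective cones

The adjoint of a matrix $M$ is $M^\dagger$, and the identity is $\mathbf 1$. Hermitian matrices carry the inner product $\operatorname{tr}MN$.

### 2.1. Representable data

The operator convex functions on $(0,\infty)$ are the functions
$$f(\tau)=a+b\tau+\int_{[0,1]}\frac{(\tau-1)^2}{d_t(\tau)}\,d\nu(t),\qquad d_t(\tau)=1-t+t\tau, \tag{1}$$
where $\nu$ is a finite nonnegative measure ([17], after a change of variable). Examples are $-\log\tau$, $\tau\log\tau$, and $-\tau^\theta$ for $0<\theta<1$. The *perspective* of $f$ is defined for positive definite $M,N$ by
$$P_f(M,N)=M^{1/2}f(M^{-1/2}NM^{-1/2})M^{1/2}.$$
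Simultaneous diagonalization gives a basis $p_1,\dots,p_n$ and numbers $\tau_j>0$ with
$$M=\sum_jp_jp_j^\dagger,\qquad N=\sum_j\tau_jp_jp_j^\dagger,\qquad P_f(M,N)=\sum_jf(\tau_j)p_jp_j^\dagger. \tag{2}$$
Consequently
$$P_f(M,N)=aM+bN+\int(N-M)\big((1-t)M+tN\big)^{-1}(N-M)\,d\nu(t).$$
By Schur complements, this exhibits the well-known joint convexity of $P_f$. The *perspective cone* of order $n$ is the closed convex cone
$$K_f(n)=\operatorname{cl}\{(M,N,Z)\mid M,N\succ0,\ Z\succeq P_f(M,N)\}$$
of triples of Hermitian $n\times n$ matrices.

**DEFINITION.** A cone $\Gamma$ is *representable* if
$$\Gamma=\{\mathsf Az\mid z\in K,\ \mathsf Bz=0\},$$
where $\mathsf A,\mathsf B$ are linear maps and $K$ is a finite product of perspective cones. The factors may have different functions $f$. The sum of their orders is denoted by $m$.

A proper closed convex function $g$ is *representable* if its epigraph is the section $\kappa=1$ of a representable cone of vectors $(x,\kappa,\alpha)$ with $\kappa\ge0$. Such a cone *represents* $g$.

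By homogenization, it suffices that $\operatorname{epi}g$ be a linear image of the intersection of $K$ with an affine set. Sums and affine substitutions preserve representability, provided that the result is proper. Here are the principal examples.

(a) The projection of $K_f(n)$ onto its first component is the semidefinite cone. Hence every semidefinite representable function is representable.

(b) For $n=1$, the choices $-\log\tau$ and $-\tau^\theta$ yield the exponential and power cones. These represent posynomials in logarithmic variables, entropies and $\ell_p$ norms.

(c) For Hermitian $H$, we have $\operatorname{tr}e^H\le\alpha$ if and only if $H\preceq\log N$ for some $N\succ0$ with $\operatorname{tr}N\le\alpha$. The matrix inequality says that $(\mathbf 1,N,-H)\in K_{-\log}(n)$. So $\operatorname{tr}e^H$ and $\log\operatorname{tr}e^H$ are representable.

(d) The quantum relative entropy $D(\rho\|\sigma)$ equals $\operatorname{tr}\rho(\log\rho-\log\sigma)$ if $\rho,\sigma\succeq0$ and $\ker\sigma\subseteq\ker\rho$, and equals $+\infty$ otherwise. Let $f=-\log$ and $v=\sum_i e_i\otimes e_i$, so that $v^\dagger(M\otimes N^T)v=\operatorname{tr}MN$. Then $D(\rho\|\sigma)\le\alpha$ if and only if there are $S,Z$ with
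$$S\succeq0,\quad Sv=0,\quad(\rho\otimes\mathbf 1-S,\ \mathbf 1\otimes\sigma^T,\ Z)\in K_f(n^2),\quad v^\dagger Zv\le\alpha .$$
For positive definite arguments and $S=0$ this is the representation in [18]. The variable $S$ accommodates singular $\sigma$, as we now verify.

If $D(\rho\|\sigma)\le\alpha$, let $\pi$ be the orthogonal projection onto $\ker\sigma$, and take
$$S=\rho\otimes\pi^T,\qquad Z=(\rho\log\rho)\otimes(\mathbf 1-\pi)^T-\rho\otimes(\log(\sigma+\pi))^T.$$
Then $Sv=0$ and $v^\dagger Zv=D(\rho\|\sigma)$. Membership in the cone follows by diagonalizing $\rho$ and $\sigma$.

Conversely, given $S$ and $Z$, add to the displayed triple the two points
$$(S,\tau S,f(\tau)S),\qquad\big(\varepsilon\mathbf 1,\ \varepsilon\mathbf 1-\tau S,\ P_f(\varepsilon\mathbf 1,\varepsilon\mathbf 1-\tau S)\big)$$
of the cone, where $\tau$ is small. The first two components of the sum are $(\rho+\varepsilon\mathbf 1)\otimes\mathbf 1$ and $\mathbf 1\otimes(\sigma+\varepsilon\mathbf 1)^T$, which are positive definite. Letting $\tau\downarrow0$ gives $D(\rho+\varepsilon\mathbf 1\|\sigma+\varepsilon\mathbf 1)\le\alpha$. Now let $\varepsilon\downarrow0$ and use lower semicontinuity.

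### 2.2. Certificates

The substitution $Z\mapsto Z-aM-bN$ can be absorbed into $\mathsf A$ and $\mathsf B$. We therefore assume that $a=b=0$ in (1), so that $f\ge0$.

Adjoints, products with matrices, columns and block matrices of triples are formed componentwise. For a triple $u=(u_1,u_2,u_3)$, a number $\tau>0$ and a vector $\omega\in\mathbb R^3$, put
$$u(\tau)=u_1+\tau u_2+f(\tau)u_3,\qquad u(\omega)=\omega_1u_1+\omega_2u_2+\omega_3u_3 .$$
Also put $k(\tau)=(1,\tau,f(\tau))$ and $S\otimes\omega=(\omega_1S,\omega_2S,\omega_3S)$. The set $\Omega$ of *ends* of $f$ consists of $\omega_*=(0,0,1)$ and those of the two vectors
$$\Big(1,0,\lim_{\tau\downarrow0}f(\tau)\Big),\qquad\Big(0,1,\lim_{\tau\to\infty}f(\tau)/\tau\Big)$$
that are finite.

**DEFINITION.** Let $r=6m$. A *certificate* for a factor $K_f(n)$ consists of Hermitian triples $\zeta^1,\dots,\zeta^{r+1}$, called *rows*, and auxiliary variables. For each $s$ they satisfy
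$$\begin{gathered}\zeta^s=u^s+(H^s,G^s,0)+T^s+T^{s\dagger},\\ u^s\in K_f(n)^*,\qquad H^s,G^s\succeq0,\qquad\begin{bmatrix}U^s&T^s\\T^{s\dagger}&V^s\end{bmatrix}\in K_f(2n)^*,\end{gathered}\tag{3}$$
and, for each $\omega\in\Omega$,
$$\zeta^s(\omega)=q^s_\omega+R^s_\omega+R^{s\dagger}_\omega,\qquad q^s_\omega\succeq0,\qquad\begin{bmatrix}Q^s_\omega&R^s_\omega\\R^{s\dagger}_\omega&W^s_\omega\end{bmatrix}\succeq0. \tag{4}$$
Here $U^s$ and $Q^s_\omega$ abbreviate the sums
$$U^s=\sum_{l<s}\big(u^l+(H^l+G^l)\otimes(1,1,1)\big),\qquad Q^s_\omega=\sum_{l<s}q^l_\omega. \tag{5}$$

A certificate for the product $K$ is a certificate for each factor. A certificate for $\Gamma$ consists of rows $\zeta^s$, vectors $\mu^s$, and a certificate for $K$ whose rows are $\mathsf A^T\zeta^s+\mathsf B^T\mu^s$. The set of all certificates for $\Gamma$ is denoted by $\mathcal Z$.

The set $\mathcal Z$ is a closed convex cone, and its description has size polynomial in $m$ and in the dimensions of $\mathsf A$ and $\mathsf B$. Besides linear equations, it involves only semidefinite cones and the dual perspective cones of the given and the doubled orders.

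**Theorem 1.** *Let $\Gamma$ be a representable cone.*

(i) *If $\xi\in\Gamma$ and the rows of a certificate satisfy $\langle\zeta^s,\xi\rangle\le0$ for $s\le r$, then $\langle\zeta^{r+1},\xi\rangle\ge0$.*

(ii) *If $\Pi$ is a polyhedral cone and $c\in(\Gamma\cap\Pi)^*$, then some certificate has $\zeta^1,\dots,\zeta^r\in-\Pi^*$ and $\zeta^{r+1}-c\in-\Pi^*$.*

*Proof.* We need four lemmas, each about a single factor.

**Lemma 1a.** *The cone $K_f(n)$ consists of the finite sums*
$$\sum_jp_jp_j^\dagger\otimes k(\tau_j)+\sum_{\omega\in\Omega}S_\omega\otimes\omega,\qquad p_j\in\mathbb C^n,\quad\tau_j>0,\quad S_\omega\succeq0. \tag{6}$$
*Its dual consists of the Hermitian triples $u$ with $u_3\succeq0$ and $u(\tau)\succeq0$ for all $\tau>0$.*

*Proof.* Scale the vectors $k(\tau)$ and the ends to have coordinate sum $1$. They then form a compact set $\Sigma$. The triples $pp^\dagger\otimes\omega$ with $|p|=1$ and $\omega\in\Sigma$ form a compact subset of a hyperplane that misses the origin. So the convex cone they generate is closed, and it is the set of sums (6).

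By (2), this cone contains $K_f(n)$. Conversely, $pp^\dagger\otimes k(\tau)$ is the limit of $(pp^\dagger+\varepsilon\mathbf 1)\otimes k(\tau)$, and $pp^\dagger\otimes\omega_*$ is the limit of $(\varepsilon\mathbf 1,\varepsilon\mathbf 1,pp^\dagger)$. The other ends are limits of positive multiples of $k(\tau)$. Hence all generators lie in $K_f(n)$. The description of the dual follows. ∎

**Lemma 1b.** *For each $u\in K_f(n)^*$ there are finitely many vector functions $w_i(\tau)=a_i+\tau b_i$ such that $C(\tau)=\sum_iw_i(\tau)w_i(\tau)^\dagger$ satisfies*
$$\frac{C(\tau)}{1+\tau}\preceq u(\tau)\preceq\frac{1+\tau}{\tau}\,C(\tau)\qquad(\tau>0). \tag{7}$$

*Proof.* Write $u_3=VV^\dagger$ with $V$ square. For a continuous function $F:[0,1]\to\mathbb C^{n\times n}$ put
$$N_t(\tau)=d_t(\tau)F(t)-(\tau-1)V,\qquad\rho_F(\tau)=\int\frac{N_t(\tau)N_t(\tau)^\dagger}{d_t(\tau)}\,d\nu(t)\succeq0.$$
Expanding and using (1), we find that $u(\tau)-\rho_F(\tau)=A_F+\tau B_F$, where
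$$A_F=u_1-\int\big[(1-t)FF^\dagger+FV^\dagger+VF^\dagger\big]d\nu,$$
$$B_F=u_2-\int\big[tFF^\dagger-FV^\dagger-VF^\dagger\big]d\nu .$$
Both are concave functions of $F$ in the semidefinite order. Taking $\tau=1$ gives $A_F+B_F\preceq u(1)$.

Fix $\varepsilon>0$. We claim that some $F$ has $A_F,B_F\succ-\varepsilon\mathbf 1$. If not, separate the convex set
$$\{(A,B)\mid A\preceq A_F\text{ and }B\preceq B_F\text{ for some }F\}$$
from the open convex set of pairs $A,B\succ-\varepsilon\mathbf 1$. This gives $M,N\succeq0$ with $\operatorname{tr}(M+N)=1$ and
$$\langle A_F,M\rangle+\langle B_F,N\rangle\le-\varepsilon\qquad\text{for all }F.$$
Adding $\delta\mathbf 1$ to both $M$ and $N$ raises the left side by at most $\delta\operatorname{tr}u(1)$. So there are $M,N\succ0$ for which the left side is negative for all $F$.

Write this pair as in (2), and define $F$ on the basis $p_j$ by
$$F(t)^\dagger p_j=\frac{\tau_j-1}{d_t(\tau_j)}\,V^\dagger p_j .$$
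Then $N_t(\tau_j)^\dagger p_j=0$, so $\rho_F(\tau_j)p_j=0$. Therefore
$$\langle A_F,M\rangle+\langle B_F,N\rangle=\sum_jp_j^\dagger u(\tau_j)p_j\ge0.$$
This contradiction proves the claim.

With such an $F$, put $A=A_F+\varepsilon\mathbf 1\succ0$ and $B=B_F+\varepsilon\mathbf 1\succ0$, and define
$$u_\varepsilon(\tau)=u(\tau)+\varepsilon(1+\tau)\mathbf 1=\rho_F(\tau)+A+\tau B,$$
$$C_\varepsilon(\tau)=\int N_t(\tau)N_t(\tau)^\dagger\,d\nu+A+\tau^2B.$$
Since $\tau/(1+\tau)\le d_t(\tau)\le1+\tau$, the inequalities (7) hold for $u_\varepsilon$ and $C_\varepsilon$.

Each $N_t$ is affine in $\tau$. Hence
$$C_\varepsilon(\tau)=[\mathbf 1,\ \tau\mathbf 1]\,\Lambda_\varepsilon\,[\mathbf 1,\ \tau\mathbf 1]^\dagger$$
for some $\Lambda_\varepsilon\succeq0$ of order $2n$. By (7) at three values of $\tau$, the coefficients of $C_\varepsilon$ stay bounded as $\varepsilon\downarrow0$. The diagonal blocks of $\Lambda_\varepsilon$ are two of these coefficients, so $\Lambda_\varepsilon$ stays bounded. Take a limit point and write it as a sum of positive semidefinite matrices of rank one. ∎

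For $U\in K_f(n)^*$, let $\mathcal R(U)$ be the set of vector triples $w\in(\mathbb C^n)^3$ such that
$$\begin{bmatrix}U&w\\w^\dagger&v\end{bmatrix}\in K_f(n+1)^*\qquad\text{for some }v\in\mathbb R^3.$$

**Lemma 1c.** *Let $U\in K_f(n)^*$.*

(a) *$\mathcal R(U)$ is a complex subspace. A matrix triple $T$ satisfies $\left[\begin{smallmatrix}U&T\\T^\dagger&V\end{smallmatrix}\right]\in K_f(2n)^*$ for some $V$ if and only if its columns lie in $\mathcal R(U)$.*

(b) *If $u$ and $U-u$ lie in $K_f(n)^*$, then $\mathcal R(U)$ contains $\mathcal R(u)$ and the columns of $u$.*

(c) *If $H\succeq0$, then $\mathcal R(H\otimes(1,1,1))$ contains $(\operatorname{range}H)^3$.*

(d) *Let $p\in\mathbb C^n$ and $\tau>0$. If $U(\tau)p=0$, then $p^\dagger w(\tau)=0$ for all $w\in\mathcal R(U)$. Conversely, if $p^\dagger w(\tau)=0$ for all $w\in\mathcal R(U)$ with $w_3=0$, then $U(\tau)p=0$.*

*Proof.* By Lemma 1a, the dual cones are preserved by congruences, including rectangular ones.

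For (a), congruence by $\operatorname{diag}(\mathbf 1,c)$ gives scalar multiples of $w$. Adding two block matrices puts $2U$ in the corner, and congruence by $\operatorname{diag}(\mathbf 1/\sqrt2,\sqrt2)$ restores $U$ without changing the off-diagonal block. The same argument shows that the admissible $T$ form a subspace. Congruences by $\operatorname{diag}(\mathbf 1,e)$ and $\operatorname{diag}(\mathbf 1,e^\dagger)$, for $e\in\mathbb C^n$, pass from $T$ to $Te$ and from $w$ to $we^\dagger$.

For (b), add $\operatorname{diag}(U-u,0)$ to the block matrix for $u$, or to $\left[\begin{smallmatrix}u&u\\u&u\end{smallmatrix}\right]$. Assertion (c) holds because every triple of positive semidefinite matrices lies in the dual cone.

The first half of (d) is a property of positive semidefinite block matrices. For the second, apply Lemma 1b to $U$. The left inequality in (7) and a Schur complement give $(a_i,b_i,0)\in\mathcal R(U)$, with $v=(1,1,0)$. Hence $C(\tau)p=0$, and the right inequality gives $U(\tau)p=0$. ∎

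Now consider any finite list of rows satisfying (3) and (4). Let $U$ and $Q_\omega$ be the sums (5) over the whole list. Define the *rank* of the list to be
$$\dim_{\mathbb C}\mathcal R(U)+\sum_{\omega\in\Omega}\operatorname{rank}Q_\omega\le6n.$$
No term decreases when a row is appended. We will use the fact that the block matrix in (4) is positive semidefinite for some $W_\omega$ exactly when $\operatorname{range}R_\omega\subseteq\operatorname{range}Q_\omega$.

**Lemma 1d.** *For each such list, at least one of the following holds.*

(α) *The row $\zeta=0$ can be appended with auxiliary variables that increase the rank.*

(β) *There is a convex cone $\Phi\subseteq K_f(n)$ such that every $\zeta\in\Phi^*$ can be appended. Moreover, this can be done so as to increase the rank, unless $\zeta$ vanishes on $\Phi$.*

*Proof.* Write $\mathcal R=\mathcal R(U)$. Let $\mathcal T$ be the space of matrix triples with columns in $\mathcal R$, and let $\mathcal R_3$ be the space of third components of members of $\mathcal R$.

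*Step 1.* We show by induction on the length of the list that
$$\operatorname{range}Q_{\omega_*}\subseteq\mathcal R_3. \tag{8}$$
For the last row, (3) and (4) give
$$u_3+T_3+T_3^\dagger=q_{\omega_*}+R_{\omega_*}+R_{\omega_*}^\dagger.$$
The columns of $u_3$ and $T_3$ lie in $\mathcal R_3$ by Lemma 1c. Those of $R_{\omega_*}$ do so by induction. Hence $p^\dagger q_{\omega_*}p=0$ for every $p\perp\mathcal R_3$. Since $q_{\omega_*}\succeq0$, its range lies in $\mathcal R_3$, and (8) follows.

*Step 2.* Define a subspace $E\subseteq\mathbb C^n$ and a space $\mathcal L$ of Hermitian pairs by
$$E^\perp=\{a\mid(a,0,0),\ (0,a,0),\ (0,0,a)\in\mathcal R\},$$
$$\mathcal L=\{(M,N)\mid Ma+Nb=0\text{ whenever }(a,b,0)\in\mathcal R\}.$$
The matrices occurring in $\mathcal L$ vanish on $E^\perp$. The linear equations that define $\mathcal L$ show that
$$\mathcal L^\perp=\{(T_1+T_1^\dagger,\ T_2+T_2^\dagger)\mid(T_1,T_2,0)\in\mathcal T\}. \tag{9}$$
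Let $O$ be the set of pairs that vanish on $E^\perp$ and are positive definite on $E$. If $E=\{0\}$, this is the zero pair.

Suppose that $\mathcal L$ misses $O$. Separation gives $H,G\succeq0$, not both zero, with ranges in $E$ and with $(H,G)\in\mathcal L^\perp$. By (9),
$$0=(H,G,0)+T+T^\dagger\qquad\text{for some }T\in\mathcal T.$$
This is an instance of (3), and (4) holds with zero variables. By Lemma 1c, the new space $\mathcal R$ contains $(\operatorname{range}(H+G))^3$. The old one does not, by the definition of $E$. So (α) holds.

*Step 3.* Suppose from now on that $\mathcal L$ meets $O$. For $(M,N)\in O$, compute $P_f(M,N)$ on $E$ and extend it by zero. Call $(M,N,P_f(M,N))$ a *graph point* if $(M,N)\in O\cap\mathcal L$.

Write a graph point as in (2), with $p_j$ a basis of $E$. For $w=(a,b,0)\in\mathcal R$ we have
$$0=Ma+Nb=\sum_jp_j\,\big(p_j^\dagger w(\tau_j)\big).$$
By independence, every $p_j^\dagger w(\tau_j)$ vanishes. The second half of Lemma 1c(d) gives $U(\tau_j)p_j=0$. Its first half then gives $p_j^\dagger w(\tau_j)=0$ for *all* $w\in\mathcal R$. Therefore
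$$T+T^\dagger\text{ vanishes on all graph points whenever }T\in\mathcal T. \tag{10}$$

Let $\Phi$ be the convex cone generated by the graph points and by the triples $S\otimes\omega$ with $\omega\in\Omega$, $S\succeq0$ and $Q_\omega S=0$. By Lemma 1a, $\Phi\subseteq K_f(n)$.

*Step 4.* Let $\zeta\in\Phi^*$. For a Hermitian matrix $A$ and an orthogonal projection $\pi$,
$$A=\pi A\pi+R+R^\dagger,\qquad R=\tfrac12(\mathbf 1-\pi)A(\mathbf 1+\pi). \tag{11}$$
Apply this to $A=\zeta(\omega)$, with $\pi$ the projection onto $\ker Q_\omega$. Since $\zeta(\omega)$ is positive semidefinite on that kernel, we obtain (4), with $q_\omega\succeq0$ and $\operatorname{range}q_\omega\subseteq\ker Q_\omega$.

By (8), there is $T'\in\mathcal T$ with $T_3'=R_{\omega_*}$. The triple $\zeta'=\zeta-T'-T'^\dagger$ has third component $q_{\omega_*}\succeq0$. Hence
$$\theta(M,N)=\langle\zeta',(M,N,P_f(M,N))\rangle$$
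is convex on $O$. It is nonnegative on $O\cap\mathcal L$ by (10).

Apply (R2) in the space of pairs that vanish on $E^\perp$, and use (9). We obtain $T''\in\mathcal T$ with $T''_3=0$ such that $\zeta''=\zeta'-T''-T''^\dagger$ satisfies
$$\langle\zeta'',(M,N,P_f(M,N))\rangle\ge0\qquad\text{for all }(M,N)\in O.$$
Let $\pi$ now be the projection onto $E$, and put $u=\pi\zeta''\pi$. Taking $N=\tau M$ shows that $u(\tau)\succeq0$. Also $u_3=\pi q_{\omega_*}\pi\succeq0$, so $u\in K_f(n)^*$.

By (11) and the definition of $E$, we have $\zeta''-u=T'''+T'''^\dagger$ for some $T'''\in\mathcal T$. Altogether,
$$\zeta=u+T+T^\dagger\qquad\text{with }T=T'+T''+T'''\in\mathcal T.$$
This is (3) with $H=G=0$, so $\zeta$ can be appended.

*Step 5.* Suppose that appending this row does not increase the rank. Then every $q_\omega$ is zero, because its range lies in $\ker Q_\omega$. So $\zeta$ vanishes on the generators $S\otimes\omega$ of $\Phi$.

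Moreover $\mathcal R(U+u)=\mathcal R$, so $u\in\mathcal T$ by Lemma 1c(b). Thus $\zeta=\tilde T+\tilde T^\dagger$ with $\tilde T=T+u/2\in\mathcal T$. By (10), $\zeta$ also vanishes on the graph points. This proves (β). ∎

We now prove the theorem, first for $\Gamma=K$.

For (i), write each factor of $\xi$ in the form (6). We claim that, in every factor and for every $s\le r+1$,
$$U^s(\tau_j)p_j=0\qquad\text{and}\qquad Q^s_\omega S_\omega=0.$$
This is trivial for $s=1$. If it holds for $s$, then $p_j^\dagger T^s(\tau_j)=0$ and $S_\omega R^s_\omega=0$. So $\langle\zeta^s,\xi\rangle$ is the sum over the factors of
$$\sum_jp_j^\dagger\big(u^s(\tau_j)+H^s+\tau_jG^s\big)p_j+\sum_\omega\langle q^s_\omega,S_\omega\rangle .$$
Every term is nonnegative. For $s\le r$ the total is nonpositive, so every term is zero, and the claim holds for $s+1$. For $s=r+1$ we obtain (i).

For (ii), start with the empty list. Append rows from $-\Pi^*$ for as long as this can increase the total rank of the factors. The process stops after at most $6m=r$ rows.

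At that point (α) fails in every factor, since $0\in-\Pi^*$. So (β) holds in every factor. Let $\Phi\subseteq K$ be the product of the cones that it provides. Every $\zeta\in\Phi^*\cap(-\Pi^*)$ vanishes on $\Phi$, for otherwise the process could continue. By (R1),
$$c\in(\Phi\cap\Pi)^*=\Phi^*+\Pi^*.$$
Choose $\zeta\in\Phi^*$ with $c-\zeta\in\Pi^*$. Pad the list to length $r$ with rows whose variables are all zero, and append $\zeta$ as the last row.

Finally, let $\Gamma$ be any representable cone. Assertion (i) follows from the identity
$$\langle\mathsf A^T\zeta+\mathsf B^T\mu,z\rangle=\langle\zeta,\mathsf Az\rangle\qquad\text{when }\mathsf Bz=0.$$
For (ii), apply the case just proved to $\mathsf A^Tc$ and the polyhedral cone $\{z\mid\mathsf Az\in\Pi,\ \mathsf Bz=0\}$. By Farkas' lemma, the dual of that cone is $\mathsf A^T\Pi^*+\operatorname{range}\mathsf B^T$. q.e.d.

Taking $\Pi$ to be the whole space gives a useful special case.

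**Corollary 1A.** *If $\Gamma$ is representable, then each $c\in\Gamma^*$ is the last row of a certificate whose other rows are zero.*

## 3. The unconstrained case

Let $g$ be a representable function with conjugate $h$, and let $\Gamma$ represent $g$. Let $X$ be a polyhedral cone, and put $Y=X^*$.

**PROBLEM $\mathcal A$.** *Find $\varphi=\inf\{g(x)\mid x\in X\}$ and the vectors $x\in X\cap\operatorname{dom}g$ that attain it.*

We will use one elementary fact several times. Suppose that a convex cone lies in $\{\kappa\ge0\}$ and has a nonempty section $\kappa=1$. Then a linear function that is nonnegative on the section is nonnegative on the cone. To see this, add a small multiple of a point of the section and rescale.

### 3.1. Saddle points

Write the rows of a certificate as $\zeta^s=(-y^s,\beta^s,\lambda^s)$, omitting the superscript for the last row. For the polyhedral cone $\Pi=\{(x,\kappa,\alpha)\mid x\in X,\ \kappa\ge0\}$ we have
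$$-\Pi^*=\{(-y,\beta,\lambda)\mid y\in Y,\ \beta\le0,\ \lambda=0\}.$$

**DEFINITION.** The *multiplier set* $\Delta$ consists of the certificates $\eta\in\mathcal Z$ with $\zeta^1,\dots,\zeta^r\in-\Pi^*$ and $\lambda=1$. The *extended Lagrangian* is
$$L(x;\eta)=\langle x,y\rangle-\beta .$$

Peterson's Lagrangian is $\langle x,y\rangle-h(y)$. The first $r$ rows allow the cost $\beta$ to fall below $h(y)$.

**Theorem 2.** *Let $g$ be representable, let $X$ be polyhedral, and let $x^*\in X$. Then $x^*$ is optimal for problem $\mathcal A$ if and only if there is $\eta^*\in\Delta$ with*
$$\sup_{\eta\in\Delta}L(x^*;\eta)=L(x^*;\eta^*)=\inf_{x\in X}L(x;\eta^*).$$
*A given $\eta^*\in\Delta$ satisfies these equations if and only if $y^*\in Y$ and $g(x^*)+\beta^*=0$.*

*Proof.* We use three lemmas.

**Lemma 2a.** *If $x\in X$, then $\sup_\Delta L(x;\cdot)=g(x)$.*

*Proof.* If $g(x)$ is finite, then $\xi=(x,1,g(x))$ lies in $\Gamma\cap\Pi$. Theorem 1(i) gives $0\le\langle\zeta,\xi\rangle=g(x)-L(x;\eta)$ for every $\eta\in\Delta$.

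For $y\in\operatorname{dom}h$, the conjugate inequality gives $(-y,h(y),1)\in\Gamma^*$. By Corollary 1A, the supremum is therefore at least $\sup_y[\langle x,y\rangle-h(y)]=g(x)$. ∎

**Lemma 2b.** *The infimum of $L(\cdot;\eta)$ over $X$ is $-\beta$ if $y\in Y$, and is $-\infty$ otherwise.*

*Proof.* This holds because $X$ is a cone. ∎

**Lemma 2c.** *If $\varphi$ is finite, then some $\eta\in\Delta$ has $y\in Y$ and $\beta\le-\varphi$.*

*Proof.* The linear function $\alpha-\varphi\kappa$ is nonnegative on the section $\kappa=1$ of $\Gamma\cap\Pi$, and hence on that cone. Apply Theorem 1(ii) with $c=(0,-\varphi,1)$. ∎

The finite number $L(x^*;\eta^*)$ always lies between the supremum and the infimum in the theorem. By Lemmas 2a and 2b, those two agree exactly when $y^*\in Y$ and $g(x^*)=-\beta^*$.

In that case $g(x)\ge L(x;\eta^*)\ge-\beta^*=g(x^*)$ for all $x\in X$, so $x^*$ is optimal.

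Conversely, let $x^*$ be optimal and take $\eta^*$ from Lemma 2c. Then $\varphi\le-\beta^*\le L(x^*;\eta^*)\le g(x^*)=\varphi$, so $\eta^*$ completes a saddle point. q.e.d.

Theorem 2 tests optimality by closed conditions on finitely many variables: $x^*\in X$, $\eta^*\in\Delta$, $y^*\in Y$ and $g(x^*)+\beta^*\le0$. No choice of a closed cone $\mathcal Z$ could make such a test exact for every closed convex $g$.

**Theorem 3.** *There is a proper closed convex function $g$ on $\mathbb R^3$ with the following property. Let $X_{a,b}=\{x\mid x_3=ax_1+bx_2\}$. There is no closed set $\mathcal F$ in a finite-dimensional space such that $x$ minimizes $g$ on $X_{a,b}$, with finite value, exactly when $(a,b,x,w)\in\mathcal F$ for some $w$.*

*Proof.* Choose a convex $C^\infty$ function $\gamma$ on $\mathbb R$ such that $\gamma''$ is positive exactly on $(-\infty,0)$ and on the open left halves of the intervals removed in forming the Cantor set. Put $g(x)=x_1$ if $x_2=1$ and $\gamma(x_1)\le x_3$, and put $g(x)=+\infty$ otherwise.

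For $p$ in the Cantor set, let
$$a=\gamma'(p),\qquad b=\gamma(p)-p\gamma'(p),\qquad x=(p,1,\gamma(p)).$$
These depend continuously on $p$. The feasible values of the first coordinate are the points where $\gamma$ meets its tangent line at $p$. So $x$ is optimal exactly when $\gamma''$ does not vanish identically on any interval $(p-\delta,p)$. This holds exactly when $p$ is not the right endpoint of a removed interval.

If $\mathcal F$ existed, the set of these $p$ would be a projection of a closed set, and hence a countable union of compact sets. Each compact set would miss the right endpoints, which are dense in the Cantor set, and so would be nowhere dense in it. Together with the countably many right endpoints, these sets would cover the Cantor set. This contradicts Baire's theorem. q.e.d.

### 3.2. Duality

By Lemma 2b, maximizing $\inf_XL(\cdot;\eta)$ amounts to the following conic program.

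**PROBLEM $\mathcal B^\sharp$.** *Find $\psi^\sharp=\inf\{\beta\mid\eta\in\Delta,\ y\in Y\}$ and the multipliers that attain it.*

**Theorem 4.** *Let $g$ be representable, let $X$ be polyhedral, and let problem $\mathcal A$ be consistent. Then problem $\mathcal B^\sharp$ is consistent if and only if $\varphi$ is finite. In that case $\psi^\sharp$ is attained and $\varphi+\psi^\sharp=0$.*

*Proof.* By Lemmas 2a and 2b, each feasible $\eta$ has $-\beta\le\varphi$. If $\varphi$ is finite, Lemma 2c supplies a feasible $\eta$ with the reverse inequality. q.e.d.

## 4. The constrained case

We use the format of [1]. Let $I$ and $J$ be disjoint finite sets of positive integers. For $k\in\{0\}\cup I\cup J$, let $g_k$ be a proper closed convex function of a vector $x^k$, with conjugate $h_k$. Let $x$ collect the $x^k$, let $X$ be a cone of such vectors, and put $Y=X^*$.

For a proper closed convex function $g$ with conjugate $h$, define
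$$g^+(x,\kappa)=\begin{cases}\kappa\,g(x/\kappa)&\kappa>0,\\ \sup_{y\in\operatorname{dom}h}\langle x,y\rangle&\kappa=0,\\+\infty&\kappa<0.\end{cases}$$

**PROBLEM A.** *Find the infimum $\varphi$ of*
$$G(x,\kappa)=g_0(x^0)+\sum_Jg_j^+(x^j,\kappa_j)$$
*over the feasible pairs, and find the pairs that attain it. A pair is feasible if $x\in X$, $G(x,\kappa)$ is finite, and $g_i(x^i)\le0$ for $i\in I$.*

Peterson's Lagrangian is
$$L_g(x,\kappa;y,\lambda)=\langle x,y\rangle-h_0(y^0)-\sum_Ih_i^+(y^i,\lambda_i)-\sum_J\kappa_jh_j(y^j).$$
It is defined on the set $D$ of pairs $(y,\lambda)$ for which all the conjugate terms are finite. Our hypothesis is the following.

**(H)** *The cone $X$ is polyhedral. For $k\in\{0\}\cup I$, the function $g_k$ is represented by a cone $\Gamma_k$. For $j\in J$, the cone $\Gamma_j=\operatorname{epi}g_j^+$ is representable.*

A closed representable cone $X$ that is not polyhedral can also be handled. One appends a copy of $x$ to $x^0$ and adds the indicator of $X$ to $g_0$.

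### 4.1. Saddle points

Let $\Gamma$ be the product of the $\Gamma_k$, and let $\mathcal Z$ be its cone of certificates. Write points as $\xi=(x^k,\kappa_k,\alpha_k)_k$ and rows as $\zeta=(-y^k,\beta_k,\lambda_k)_k$. Put $b(\zeta)=\beta_0+\sum_I\beta_i$.

Let $\Pi$ be the polyhedral cone given by
$$x\in X,\qquad\kappa_0\ge0,\qquad\kappa_i=\kappa_0\text{ and }\alpha_i\le0\quad(i\in I),\qquad\kappa_j\ge0\quad(j\in J).$$
Then $-\Pi^*$ is given by
$$y\in Y,\qquad b(\zeta)\le0,\qquad\lambda_0=0,\qquad\lambda_i\ge0\quad(i\in I),\qquad\lambda_j=0\text{ and }\beta_j\le0\quad(j\in J).$$

**DEFINITION.** The *multiplier set* $\Delta$ consists of the $\eta\in\mathcal Z$ with $\zeta^1,\dots,\zeta^r\in-\Pi^*$ whose last row $\zeta$ satisfies
$$\lambda_0=1,\qquad\lambda_i\ge0\quad(i\in I),\qquad\lambda_j=1\quad(j\in J).$$
The *extended Lagrangian* is
$$L(x,\kappa;\eta)=\langle x,y\rangle-b(\zeta)-\sum_J\kappa_j\beta_j .$$
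A multiplier is *dual feasible* if its last row has $y\in Y$ and $\beta_j\le0$ for $j\in J$.

The following theorem is our main result.

**Theorem 5.** *Assume (H), and let $x^*\in X$ and $\kappa^*\ge0$. Then $(x^*,\kappa^*)$ is optimal for problem A if and only if there is $\eta^*\in\Delta$ with*
$$\sup_{\eta\in\Delta}L(x^*,\kappa^*;\eta)=L(x^*,\kappa^*;\eta^*)=\inf_{x\in X,\ \kappa\ge0}L(x,\kappa;\eta^*).$$
*A given $\eta^*\in\Delta$ satisfies these equations if and only if $(x^*,\kappa^*)$ is feasible, $\eta^*$ is dual feasible, and*
$$G(x^*,\kappa^*)+b(\zeta^*)=0.$$
*In that case the saddle value is $\varphi$, and*
$$\langle x^*,y^*\rangle=0,\qquad\lambda_i^*g_i(x^{*i})=0\quad(i\in I),\qquad\kappa_j^*\beta_j^*=0\quad(j\in J).$$

*Proof.* The three lemmas of section 3.1 take the following form.

**Lemma 5a.** *Let $x\in X$ and $\kappa\ge0$. Then $\sup_\Delta L(x,\kappa;\cdot)$ equals $G(x,\kappa)$ if $(x,\kappa)$ is feasible, and equals $+\infty$ otherwise.*

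*Proof.* If $(x,\kappa)$ is feasible, extend it to a point $\xi\in\Gamma\cap\Pi$ by setting
$$\kappa_0=\kappa_i=1,\qquad\alpha_0=g_0(x^0),\qquad\alpha_i=g_i(x^i),\qquad\alpha_j=g_j^+(x^j,\kappa_j).$$
Theorem 1(i) gives
$$0\le\langle\zeta,\xi\rangle=G(x,\kappa)-L(x,\kappa;\eta)+\sum_I\lambda_ig_i(x^i). \tag{12}$$
The last sum is nonpositive, so $L\le G$.

Now let $(y,\lambda)\in D$. Form the row with components
$$(-y^k,h_k(y^k),1)\quad(k\in\{0\}\cup J),\qquad(-y^i,h_i^+(y^i,\lambda_i),\lambda_i)\quad(i\in I).$$
By the conjugate inequality, each component is nonnegative on the section $\kappa_k=1$ of $\Gamma_k$. So the row lies in $\Gamma^*$. Corollary 1A gives $\eta\in\Delta$ with $L(\cdot;\eta)=L_g(\cdot;y,\lambda)$.

Lemma 4a of [1] states that, for $\kappa\ge0$, the supremum of $L_g$ over $D$ is $G(x,\kappa)$ if $G(x,\kappa)$ is finite and all $g_i(x^i)\le0$, and is $+\infty$ otherwise. This gives the required lower bound. ∎

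**Lemma 5b.** *The infimum of $L(\cdot;\eta)$ over $x\in X$ and $\kappa\ge0$ is $-b(\zeta)$ if $\eta$ is dual feasible, and is $-\infty$ otherwise.*

*Proof.* The function $L(\cdot;\eta)+b(\zeta)$ is linear, and it is minimized over a cone. ∎

**Lemma 5c.** *If $\varphi$ is finite, then some dual feasible $\eta$ has $b(\zeta)\le-\varphi$.*

*Proof.* Define $c$ by $\langle c,\xi\rangle=\alpha_0+\sum_J\alpha_j-\varphi\kappa_0$. The section $\kappa_0=1$ of $\Gamma\cap\Pi$ is nonempty. Each of its points gives a feasible pair with $G\le\alpha_0+\sum_J\alpha_j$. Hence $c\in(\Gamma\cap\Pi)^*$.

Take a certificate from Theorem 1(ii). The condition $\zeta-c\in-\Pi^*$ on its last row says that it lies in $\Delta$, is dual feasible, and has $b(\zeta)+\varphi\le0$. ∎

By Lemmas 5a and 5b, the saddle equations hold exactly when both members are feasible and $G(x^*,\kappa^*)=-b(\zeta^*)$. The same lemmas show that
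$$-b(\zeta)\le G(x,\kappa) \tag{13}$$
for every feasible $(x,\kappa)$ and every dual feasible $\eta$. So a saddle point makes $(x^*,\kappa^*)$ optimal, with value $\varphi$. Conversely, if $(x^*,\kappa^*)$ is optimal, then Lemma 5c and (13) supply $\eta^*$.

At a saddle point, $L=-b(\zeta^*)$. Thus the nonnegative terms $\langle x^*,y^*\rangle$ and $-\kappa_j^*\beta_j^*$ sum to zero, and each vanishes. Also $L=G$, so (12) forces each $\lambda_i^*g_i(x^{*i})$ to vanish. q.e.d.

The proof of Lemma 5a shows that every saddle point of $L_g$ yields a saddle point of $L$ whose first $r$ rows are zero. Under (H), Theorem 5 therefore retains all of Peterson's saddle points. It also supplies one for every optimal solution that had none.

### 4.2. Duality

**PROBLEM $\mathrm B^\sharp$.** *Find the infimum $\psi^\sharp$ of $b(\zeta)$ over the dual feasible $\eta\in\Delta$, and find the multipliers that attain it.*

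This is a linear minimization over an affine section of an explicit closed convex cone. The cone $X$ enters only through the requirement that the $y$-part of each row lie in $Y$.

**Theorem 6.** *Assume (H).*

(i) *If problem A is consistent, then problem $\mathrm B^\sharp$ is consistent if and only if $\varphi$ is finite. In that case $\psi^\sharp$ is attained and $\varphi+\psi^\sharp=0$. The optimal multipliers are exactly the $\eta\in\Delta$ with*
$$\inf_{x\in X,\ \kappa\ge0}L(x,\kappa;\eta)=\varphi.$$

(ii) *Problem A is inconsistent if and only if some certificate has all $r+1$ rows in $-\Pi^*$ and $b(\zeta^{r+1})\le-1$.*

*Proof.* Assertion (i) follows from (13) and Lemmas 5b and 5c.

For (ii), suppose that problem A is inconsistent. Then $\kappa_0=0$ on $\Gamma\cap\Pi$. Applying Theorem 1(ii) to the linear function $\langle c,\xi\rangle=-\kappa_0$ gives the stated certificate.

Conversely, suppose that such a certificate exists. A feasible pair would give a point $\xi\in\Gamma\cap\Pi$ with $\kappa_0=1$. Theorem 1(i) would then yield
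$$0\le\langle\zeta^{r+1},\xi\rangle\le b(\zeta^{r+1})\le-1,$$
which is impossible. q.e.d.

The optimal solutions of problem $\mathrm B^\sharp$ thus play the role that P vectors play in [1], and under (H) they exist whenever $\varphi$ is finite. The polynomial bound concerns the size of the formulation. We make no claim about the time needed to solve it or the bit length of its solutions.
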